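# Short Inference Sequences for Finite State Machines Without Reset, Given a Characterization Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact inference of a strongly connected Mealy machine with f inputs that cannot be reset, given a bound n on its number of states and a characterization set of p sequences of length at most ℓ. For ℓ < n, Groz, Simao, Petrenko and Oriat solved this problem with O(p(f + p)2^p n^(p+2)) inputs. We give a deterministic procedure that uses O(p² f n(n + ℓ) log(fn)) inputs, needs no oracle and never errs. We also show that deterministic procedures need Ω(pfn²) inputs when f ≥ 2, n ≥ 2p + 2 and ℓ ≥ p. For every fixed p, and for f ≥ 2 and p ≤ ℓ ≤ n, the optimal length is therefore fn² up to a logarithmic factor. The procedure runs in polynomial space but exponential time. A second deterministic procedure, with a larger length bound, runs in polynomial time whenever p ≤ log n/(log log n)².

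**Keywords:** Finite State Machines, model inference, characterization set, testing without reset.

## 1 Introduction

A tester who wants a model of a black box usually restarts the box before each experiment. When restarting is impossible or too slow, the model has to be extracted from one uninterrupted run, and the cost is the length of that run. The main difficulty is that an experiment which identifies a state also leaves that state, possibly for an unknown part of the machine.

Groz, Simao, Petrenko and Oriat [1] showed that two classical testing hypotheses suffice for this task: a bound n on the number of states, and a set W of p sequences that distinguishes all states. With f inputs and sequences shorter than n, their deterministic method identifies a strongly connected machine with O(p(f + p)2^p n^(p+2)) inputs. The exponent comes from their localizer, which nests the locating sequences of Hennie [4] once for each element of W.

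Other approaches change the hypotheses or the guarantee. Rivest and Schapire [9] use randomization and, except for permutation automata, a teacher who supplies counterexamples. The hW-inference method [2] and its extensions [12] learn from a homing sequence and a characterization set, and refine both heuristically when they are not known. The SAT-based method of Petrenko et al. [8] needs only the state bound, a setting in which combination locks force exponential length [6]. Yannakakis and Lee [13] obtain checking sequences of polynomial length from randomly chosen separating sequences, but they start from a known specification.

These ideas can be combined, by running the core of hW-inference with a random homing sequence. For sequences of length about n, the result is nearly quadratic in n but may return a wrong machine. Removing the error by a union bound makes it cubic (see Section 7).

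In this paper we keep the hypotheses and the exact guarantee of [1]. If the sequences of W have length at most ℓ, our deterministic procedure identifies the machine with

**O(p² f n(n + ℓ) log(fn)) inputs**

(Theorem 3). For ℓ ≤ n, the exponent of n drops from p + 2 to 2, apart from the logarithm, and the factor 2^p disappears. The exponent 2 is optimal: Ω(pfn²) inputs are needed when f ≥ 2, n ≥ 2p + 2 and ℓ ≥ p (Theorem 4).

As in [1], these bounds count inputs. Our main procedure needs exponential time to choose them. We therefore also give a deterministic procedure whose running time is polynomial for p ≤ log n/(log log n)², with an exponent independent of p (Theorem 5).

The method keeps a weight for every machine that could still be the black box, in the manner of Littlestone and Warmuth [5]. Conjectures are checked in batches of doubling size, and a batch of size r is protected by a localizer whose length is proportional to r. This localizer can be deceived, but only by a machine whose share of the weight then grows by a factor 2^r. That limits the total amount of deception, and it pays for repairing all the wrong conclusions. Trusting old conclusions more than recent ones, while allowing both to be revoked, is reminiscent of interactive coding [10]. The individual tests follow the W-method [11].

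Section 2 introduces the notation. Sections 3 and 4 present the inference procedure and the localizer, and Section 5 gives an example. Section 6 contains the proofs and both length bounds. Section 7 deals with computation time, and Section 8 concludes.

## 2 Definitions

### 2.1 Basic definitions

A machine M is a complete deterministic Mealy machine over a known set I of f inputs. We write δ_M(s, π) for the state reached from s by the input sequence π, and λ_M(s, π) for the response. A *transition* is a pair (s, x) with x ∈ I. Logarithms are in base 2, and n ≥ 2.

Let W = {w_1, …, w_p} consist of non-empty sequences of length at most ℓ. The *signature* of s is the tuple (λ_M(s, w_1), …, λ_M(s, w_p)). A *W-machine* is a machine whose states have distinct signatures. As in [1], we name each state by its signature. Two W-machines can thus share states, and isomorphic W-machines are equal.

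The black box B is a strongly connected W-machine with at most n states, started in an unknown state. To *infer* B is to output its states and its transition and output functions. The current state can then be found with at most (n − 1)ℓ further inputs, by repeatedly applying a sequence of W that separates two states still possible.

We may assume that the outputs of B lie in {1, …, fn}. Indeed, the procedure can number output symbols in order of first appearance. Extending this numbering to the symbols that never appear gives a copy of B that produces the same run.

### 2.2 Definitions for the inference method

We use the following parameters:

- E = fn⌈log(2fn²)⌉, so that E ≥ fn;
- η = 1/(32p) and D = 10n + 3ℓ;
- J, the least integer with 2^J > 2E, so that 2^J ≤ 4E.

**Weights.** A *candidate* is a strongly connected W-machine with at most n states and outputs in {1, …, fn}, together with a starting state. There are at most n(fn²)^(fn) ≤ 2^E candidates, and B is one of them.

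Every candidate has a weight, initially 1. Each input applied to the box is also applied to all candidates, and those that give a different output get weight 0 for good. The only other changes are the increases prescribed below. Let Ψ be the total weight, and define the *potential*

Φ = log(Ψ / weight of B).

Then Φ ≥ 0 always, Φ ≤ E initially, and observing an output never raises Φ. The potential is used only in the analysis.

**Conjectures.** The weights are *stable* if every sequence π of length at most D has a response, denoted maj(π), that candidates of total weight more than (1 − η)Ψ would give from their current states.

**Lemma 1.** From stable weights one can compute a strongly connected W-machine H with fewer than 2n states, and for each state q of H a sequence κ_q of length less than 2n, such that maj(κ_q π) ends with λ_H(q, π) whenever |π| ≤ 8n + 2ℓ.

The proof is in Section 6.2. We call H the *conjecture*. By a rule that depends on H alone, we fix a state z of H, its *hub*. For each state q we also fix shortest sequences α_q from z to q and ρ_q from q to z.

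To *close* a sequence τ is to append ρ_q, where q = δ_H(z, τ). The *hub loop* μ_i is obtained by closing w_i.

**Records.** A *claim* is a triple (q, π, o). It is *true in* a W-machine M if q is a state of M and λ_M(q, π) = o. The machine M *contradicts* it if q is a state of M and λ_M(q, π) ≠ o.

A *record* is a set of claims. It is true in M if all its claims are, and false in M otherwise. It is contradicted if one of its claims is. When no machine is named, "true" and "false" refer to B.

Let T be a non-empty set of transitions of H. The *positive record* R(H, T) *lists* T. For each (q, x) ∈ T and w ∈ W, it contains the three claims that give the responses of H

to α_q w from z, to xw from q, and to ρ_q w from q.

The corresponding *test sequences* are α_q w, α_q xw and α_q ρ_q w. Closing them gives the 3p|T| *test loops* γ_1, γ_2, … of (H, T). The procedure will also create *negative records*, each with a single claim. The hub of a record is the hub of the conjecture from which it was made.

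Every record has a *level* j ∈ {0, …, J} and a *credit*, initially 2^j. It is *live* until it is deleted. A transition is *covered at level j* if a live positive record of level j lists it.

Test loops have length at most 6n + ℓ and hub loops at most 2n + ℓ. Every sequence occurring in a claim will have length at most 8n + 2ℓ, so Lemma 1 applies to it.

## 3 Inference procedure

Records of level j ≥ 1 are produced by *jobs*. A job (H, j, T) consists of p *passes*, each immediately preceded by a successful call of the localizer L(H, j). Pass i applies

γ_1 μ_i γ_2 μ_i … γ_m μ_i,

where γ_1, …, γ_m are the test loops of (H, T). We call γ_k μ_i its k-th *block*. The block *matches* if the observed response is λ_H(z, γ_k μ_i).

After its p passes the job is *completed*, and its record is defined as follows.

- If all blocks matched, the record is R(H, T).
- Otherwise, take the least k such that block k failed to match in some pass i, and let o be the response observed there. The record is the negative record {(z, γ_k μ_i, o)}. Note that H contradicts it.

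A job is *open* from its creation until it is completed or cancelled. Between two passes it may wait while other conjectures are examined. All free choices below are resolved by a fixed order.

**Inference procedure**

```
Give weight 1 to every candidate. There are no records and no jobs.
loop
 1. if the weights are not stable then
        apply a sequence of length at most D none of whose
            responses has weight more than (1 − η)Ψ
        restart the loop
    compute the conjecture H
 2. if H contradicts a live record R then
        double the weight of every candidate in which R is true
        lower the credit of R by 1, and delete R if it reaches 0
        restart the loop
 3. if every transition of H is covered at level J then return H
 4. if H has no open job then
        j := the least level at which a transition of H is uncovered
        T := 2^j such transitions, or all of them if there are fewer
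        if j = 0 then
            create R(H, T) at level 0
            double the weight of every candidate in which it is false
            restart the loop
        cancel every open job whose conjecture shares a state with H
        open the job (H, j, T)
 5. let (H, j, T) be the open job of H
    if L(H, j) succeeds then run the next pass of this job
    if all p passes have been run then
        complete the job and create its record at level j
end loop
```

Step 2 applies no input. When the weights and a record disagree, the record loses credit, while the candidates that support it gain weight. If the record is false, this brings its deletion closer. If it is true, B gains weight.

## 4 Localizer procedure

The localizer tries to bring the box to the hub z of H, and to make sure that the hub loops really return there.

A candidate is *anchored* if z is one of its states and every μ_i leads it from z back to z with the response λ_H(z, μ_i). It is *settled* if it is anchored and its current state is z. Its *factor* is

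- 1 if it is settled,
- 1 + 1/p if it is anchored but not settled,
- 1 + 1/p² if it is not anchored.

A *probe* is one of the p² sequences μ_i μ_k, indexed by the pairs (i, k). A candidate *passes* the probe if its response from its current state is λ_H(z, μ_i μ_k).

**Localizer procedure**

```
procedure L(H, j)
    apply κ_z
    repeat p·2^j times
        compute the factor of every candidate
        choose a probe for which the sum of weight × factor,
            over the candidates that pass it, is at most Ψ
        apply the probe
        if the box does not pass it then return failure
        multiply the weight of every candidate by the factor computed above
    return success
```

The choice of the probe is a greedy counterpart of the random choice of separating sequences in [13]. There is no recursion on W. In exchange, success does not guarantee that B is settled.

## 5 Example of a job

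Take the machine used as an example in [1], with W = {a, b}. Its states are q_0 = (0, 0), q_1 = (1, 1) and q_2 = (0, 1). Each entry below gives the output and the next state.

| | a | b |
|---|---|---|
| q_0 | 0, q_0 | 0, q_1 |
| q_1 | 1, q_0 | 1, q_2 |
| q_2 | 0, q_0 | 1, q_2 |

Suppose that the conjecture H omits q_2 and lets b loop on q_1, and that its hub is q_0. The hub loops are μ_1 = a and μ_2 = ba. Both are correct, so B is anchored.

For T = {(q_1, b)}, the test loops are ba, bba, bba, bbba, baa and baba. If B is settled when each pass begins, the first block matches in both passes. The second block of pass 1 is bbaa, for which H predicts 0110 and B answers 0100.

The job therefore creates the true negative record {(q_0, bbaa, 0100)}. Any later conjecture that contains q_0 and disagrees with this response triggers Step 2, which doubles the weight of B.

## 6 Proofs and complexity

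### 6.1 Proof of localizer

The following theorem replaces the absolute guarantee of a classical localizer by a guarantee on the potential.

**Theorem 1.** No call of the localizer raises Φ. A failed call that applies k probes lowers Φ by at least k/(2p²). If a job of level j creates a false record, then its p successful calls together lowered Φ by at least 2^j.

We first prove three lemmas.

**Lemma 2.** Let R = R(H, T) have hub z, and let M be a W-machine.

(a) If z is a state of M and answers the test sequences as it does in H, then R is true in M.

(b) If R is true in M, then z is a state of M, and every transition in T has the same output and successor in M as in H.

(c) If M does not contradict R and has a state q with (q, x) ∈ T for some x, then R is true in M.

*Proof.* (a) The responses to the sequences α_q w, w ∈ W, show that α_q leads M from z to the state with signature q. The other test sequences then give the claims that start at q.

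(b) Some claims start at z, so z is a state of M. The responses of q to the sequences xw determine the output of (q, x) and the signature of its successor.

(c) The claims on the sequences ρ_q w hold in M, because M has the state q and does not contradict them. Hence z is a state of M, and all claims that start at z hold too. These show that the source of every transition in T is a state of M. So all remaining claims hold. QED.

**Lemma 3.** The localizer can always choose a probe. A settled candidate passes every probe and remains settled.

*Proof.* The second statement is immediate. For the first, recall that μ_i begins with w_i.

An anchored candidate that is not settled differs from z in its current response to some w_i. It fails the p probes that begin with μ_i.

A candidate that passes all probes has a current state with signature z. Each μ_i takes it, with the predicted response, to a state that again has signature z. It is therefore anchored. So a candidate that is not anchored fails at least one probe.

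Now choose the probe uniformly. For each candidate, the factor times the probability of passing is at most 1, (1 + 1/p)(1 − 1/p) or (1 + 1/p²)(1 − 1/p²), respectively. The sum considered by the localizer thus has average at most Ψ. QED.

**Lemma 4.** If B is settled at the start of all p passes of a job, then the record of the job is true.

*Proof.* We show by induction on k that, if all blocks of index less than k match in all passes, then B is in z just before block k in every pass. This holds for k = 1.

Suppose that it holds for k and that block k also matches in all passes. The state s = δ_B(z, γ_k) is the same in every pass. Pass i shows that s answers w_i as z does. Hence s = z. Since B is anchored, μ_i returns it to z, which completes the induction.

If all blocks match, every test sequence was applied from z and answered as in H, so Lemma 2(a) applies. Otherwise, the block used for the negative record was applied from z, and the record states its actual response. QED.

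*Proof of Theorem 1.* By the choice of the probes, Ψ does not increase, and the weight of B does not decrease. So Φ does not increase. We use the inequality log(1 + x) ≥ x for 0 ≤ x ≤ 1.

Suppose that a call fails at its first probe π. By Lemma 1, the response to κ_z π differs from maj(κ_z π). The remaining weight is less than η times the weight before the call, so Φ falls by more than 5.

Suppose that a call fails at probe k ≥ 2. By Lemma 3, B was unsettled before each of these k probes. Its weight was multiplied k − 1 times by at least 1 + 1/p². Hence Φ fell by at least (k − 1)/p² ≥ k/(2p²).

Finally, suppose that a job of level j creates a false record. If B is not anchored, its weight was multiplied p²2^j times by 1 + 1/p² during the successful calls. If B is anchored, Lemma 4 shows that it was unsettled at the end of one of these calls, and hence before every probe of that call. Its weight was then multiplied p2^j times by 1 + 1/p. In both cases Φ fell by at least 2^j. QED.

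### 6.2 Proof of the method

We begin with the construction of the conjecture.

*Proof of Lemma 1.* Say that a candidate *agrees on* π if its current response to π is maj(π). Given at most 32p sequences of length at most D, some candidate agrees on all of them. In particular, maj is compatible with taking prefixes.

For |α| ≤ D − ℓ, let σ(α) be the tuple whose i-th entry consists of the last |w_i| outputs of maj(αw_i). A candidate that agrees on αw_1, …, αw_p is taken by α to the state σ(α). So σ(α) is a state of candidates of total weight more than 31Ψ/32. Since each candidate has at most n states, σ takes fewer than 2n values.

Suppose that σ(α) = σ(β), with |α|, |β| < D − ℓ, and let x ∈ I. Take a candidate that agrees on the 4p sequences αw_i, βw_i, αxw_i and βxw_i. In this candidate α and β lead to the same state. It follows that

(∗) σ(αx) = σ(βx), and maj(αx) and maj(βx) have the same last output.

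The sets Q_k = {σ(α) : |α| ≤ k} increase with k, so Q_k = Q_(k+1) for some k ≤ 2n − 2. Define a machine G on Q_k as follows: for |α| ≤ k, the input x leads from σ(α) to σ(αx), with the last output of maj(αx). By (∗), G is well defined.

Let ε be the empty sequence. By (∗) and induction on |α|, every α with |α| ≤ D − ℓ leads G from σ(ε) to σ(α), with response maj(α). Since k + ℓ ≤ D − ℓ, each state σ(α) of G has signature σ(α). Thus G is a W-machine.

Let H be a strongly connected component of G that no transition leaves, and let κ_q be a shortest sequence from σ(ε) to q. If |π| ≤ 8n + 2ℓ, then |κ_q π| ≤ D − ℓ, and the conclusion follows. QED.

**Lemma 5.** Each doubling in Step 2 or Step 4 raises log Ψ by less than 1/5.

*Proof.* Since log(9/8) < 1/5, it suffices to show that the candidates being doubled have total weight at most Ψ/8.

In Step 2, let H contradict the claim (q, π, o) of R. Consider a candidate that agrees on κ_q π and on all κ_q w_i. By Lemma 1 it has the state q, and that state answers λ_H(q, π) ≠ o. So R is false in it. The other candidates have weight at most (p + 1)ηΨ ≤ Ψ/8.

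In Step 4, T is a single transition. Consider a candidate that agrees on all κ_z w_i and on κ_z τ for the 3p test sequences τ. By Lemmas 1 and 2(a), the new record is true in it. The other candidates have weight at most 4pηΨ = Ψ/8. QED.

From now on we fix an arbitrary finite number of complete iterations of the loop. All quantities refer to this part of the run:

- U is the number of sequences applied in Step 1;
- A is the number of probes in failed calls of the localizer;
- F is the total initial credit of the false records;
- X is the number of times Step 2 lowers the credit of a true record;
- Δ is the total initial credit of the deleted records.

**Lemma 6.** We have U ≤ 39pE, A ≤ 3p²E and Δ ≤ F + X ≤ 2E.

*Proof.* We list the changes of Φ.

1. Each sequence applied in Step 1 multiplies Ψ by at most 1 − η, so it lowers Φ by at least η.
2. The failed calls lower Φ by at least A/(2p²) in total, by Theorem 1.
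3. A false record of level j ≥ 1 accounts for a fall of at least 2^j during the successful calls of its own job, by Theorem 1.
4. Creating a false record of level 0 doubles the weight of B. So does Step 2 on a true record. By Lemma 5, each such event lowers Φ by at least 4/5.
5. Step 2 on a false record raises Φ by at most 1/5. This happens at most F times.
6. Creating a true record of level 0 raises Φ by at most 1/5. Such a record lists a transition of B, which is listed again at level 0 only after that record is deleted. So this happens at most fn + X times.

Nothing else raises Φ. Therefore

0 ≤ Φ ≤ E − ηU − A/(2p²) − (4/5)(F + X) + (F + fn + X)/5.

Since fn ≤ E, this gives

ηU + A/(2p²) + (3/5)(F + X) ≤ 6E/5.

The bounds on U, A and F + X follow. Finally, the deleted true records have total initial credit at most X, and the deleted false ones at most F. QED.

**Theorem 2.** If the procedure returns H, then H = B.

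*Proof.* Since F ≤ 2E < 2^J, every record of level J is true in B. At Step 3, H contradicts no live record. By Lemma 2(c), the level-J records that cover its transitions are true in H as well.

By Lemma 2(b), every transition of H is then a transition of B, with the same output and successor. The states of H thus form a non-empty set of states of B that no transition leaves. As B is strongly connected, H = B. QED.

### 6.3 Complexity

**Theorem 3.** Let B be a strongly connected machine with f inputs and at most n states, characterized by a given set of p sequences of length at most ℓ. From any starting state, the inference procedure terminates and returns B after O(p² f n(n + ℓ) log(fn)) inputs.

It remains to bound the work spent on jobs. Define the *size* of a job of level j to be 2^j.

**Lemma 7.** The total size of all jobs is at most 22E + Jfn.

*Proof.* We divide the jobs into three classes.

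*Class 1: completed jobs whose record is false or gets deleted.* Their total size is at most F + Δ ≤ 4E.

*Class 2: other completed jobs whose record is positive and lists exactly 2^j transitions.* We claim that two such jobs of the same level list disjoint sets. Let K be opened before K′, and suppose that their lists intersect. Their conjectures then share a state.

Had K still been open when K′ was opened, either the conjectures would be equal and K′ would not have been opened, or K would have been cancelled. So K was already completed, and its record was live. But K′ lists only transitions uncovered at its level, a contradiction.

These records are true, so they list only transitions of B. The class therefore has total size at most fn per level, and at most Jfn in all.

*Class 3: all remaining jobs.* Let K = (H, j, T) be such a job. Let 𝓡 be the set of positive records of level j − 1 or j that are live when K is opened and list a transition of H. At that moment H contradicts no live record. By Lemma 2(b,c), every member of 𝓡 is true in H and has its hub in H. By the choice of j, the members of level j − 1 cover all transitions of H.

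The *successor* of K is the first later job of level j, of any class, whose conjecture shares a state with H.

**Claim.** If K has a successor K′, then some member of 𝓡 is deleted before K′ is opened.

Suppose not. Consider any job opened after K, up to and including K′, whose conjecture H′ shares a state with H. The machine H′ contradicts no member of 𝓡. If q is a common state and x ∈ I, a member of 𝓡 lists (q, x). By Lemma 2(b,c), this transition has the same output and successor in H and H′. So no transition of either machine leaves the set of common states. Both machines are strongly connected, hence H′ = H.

Only a job with a different conjecture can cancel K, so K has not been cancelled. Moreover, K′ has conjecture H, so K was completed before K′ was opened. Since K is not in Class 1, its record is true and is still live at that time. The record is not negative, for H would contradict it and Step 4 would not be reached.

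Since K is not in Class 2, we get |T| < 2^j. Thus T contained all transitions of H that were uncovered at level j when K was opened. The others are still covered by 𝓡. So all transitions of H are covered at level j when K′ is opened, which contradicts K′ having level j. This proves the claim.

If K has a successor, charge its size to a record R given by the claim. No later job K″ of level j is charged to the same R. Otherwise, the conjectures of K and K″ would both contain the hub of R, so the successor of K would be opened no later than K″. Then R would already be deleted when K″ is opened, whereas it has to be live.

A deleted record of level i is therefore charged at most 2^i + 2^(i+1). The Class 3 jobs with a successor have total size at most 3Δ ≤ 6E.

Now consider the Class 3 jobs of level j without a successor. Their conjectures are pairwise disjoint, so at most one of them is B. Any other such conjecture H has a transition that is absent from B or differs from the one in B, by the argument that ends the proof of Theorem 2.

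A record of level j − 1 in 𝓡 lists this transition. It is true in H, so it is false in B by Lemma 2(b). Its hub lies in H, so disjoint conjectures give different false records. Summing over the levels, these jobs have total size at most 2F + 2^(J+1) ≤ 12E.

Adding the four contributions gives 22E + Jfn. QED.

*Proof of Theorem 3.* Step 1 applies at most UD inputs, and the failed calls of the localizer at most AD. A successful call of level j applies at most p2^j D inputs, and a pass at most 3p2^j D. A job of level j therefore accounts for at most 4p²2^j D further inputs. By Lemmas 6 and 7, the total length is at most

D · (39pE + 3p²E + 4p²(22E + Jfn)).

Since J = O(log(fn)), this is O(p²ED) = O(p² f n(n + ℓ) log(fn)).

Every iteration that does not return either applies an input, lowers a credit, or creates a record of level 0. The proof of Lemma 6 bounds the number of iterations of the last two kinds. None of these bounds depends on the part of the run that we fixed, so the procedure terminates. By Theorem 2 it returns B. QED.

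The next bound uses the classical device of placing the unknown transitions along a long chain, as in the lower bounds for checking experiments [11, 13].

**Theorem 4.** Let p ≥ 1, f ≥ 2 and n ≥ 2p + 2. There is a set W of p sequences of length at most p such that every deterministic procedure that infers all strongly connected n-state W-machines applies at least pfn²/16 inputs on one of them.

*Proof.* Fix inputs a ≠ b, and let W = {a^j b : 0 ≤ j < p}. Put m = n − p − 1, so that m ≥ n/2. The states are c_1, …, c_m and g_0, …, g_p, and the machine starts in c_1.

- The input a leads from c_i to c_(i+1) for i < m, from c_m to g_0, and from g_k to g_(k+1 mod p+1).
- An input x ≠ a leads from every g_k to c_1. It leads from c_i to g_(t(i,x)), where t(i, x) ∈ {0, …, p} is unknown.
- The state c_i always outputs i + 1. The state g_0 outputs 1 on inputs other than a. All other outputs are 0.

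The machine is strongly connected. The signatures are distinct and do not depend on t. Different functions t therefore give different W-machines.

After a transition (c_i, x) with x ≠ a, the next inputs have the form a^j y with y ≠ a, unless the run ends first. They reveal only whether t(i, x) + j ≡ 0 modulo p + 1, and they return the machine to c_1.

An adversary answers "no" whenever some value of t(i, x) that is still possible permits it. Each traversal then excludes at most one of the p + 1 values. So each of these transitions must be traversed at least p times.

Every such traversal ends a separate stretch a^(i−1)x that starts in c_1. The total length is at least p(f − 1)m(m + 1)/2 ≥ pfn²/16. QED.

## 7 Discussion

The procedure of Section 3 enumerates all candidates. It runs in polynomial space, because each weight can be recomputed from the history of the run, but it takes exponential time. We now show that the exponent of n can be made independent of p even when computation is counted.

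The construction follows the idea of Nisan and Zuckerman [7] of reusing one random string through an extractor. We need the following case of Theorem 1.5 in [3]. For N ≥ 2m and θ > 0, there is a polynomial-time computable map Ext: {0,1}^N × {0,1}^d → {0,1}^m, with d = O(log N + log(1/θ)), such that Ext(u, y) is within statistical distance θ of uniform whenever u has min-entropy at least 2m and y is uniform and independent of u.

**Theorem 5.** Under the assumptions of Theorem 3, B can be inferred deterministically in time (nfℓ)^O(1) · (2p log n)^O(p log 2p), where the implied constants are absolute. This is polynomial when p ≤ log n/(log log n)².

*Proof.* A sequence h is *homing* if the response to h determines the state reached.

Given such an h, we proceed in rounds, as in the core of hW-inference [2]. A round begins by applying h, which has at most n possible responses. If the signature of the state reached after this response is not yet fully known, apply a missing element of W.

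Otherwise the current state is known. Follow at most n − 1 fully known transitions to a transition (q, x) whose successor has an incomplete signature. Apply x and then a missing element of W. If no such transition is reachable, the reachable part is closed under all inputs and equals B.

There are at most pn(f + 1) + 1 rounds, each of length at most |h| + n + ℓ. It remains to construct h.

Say that a pair of distinct states *survives* a sequence if the two responses are equal and the two states reached are distinct. A sequence is homing exactly when no pair survives it. Any sequence with a homing factor is homing.

Repeat elements of W to get a list whose length P is a power of two, with 2 ≤ P ≤ 2p. Set

θ = 1/(4P log n), k = ⌈P ln(1/θ)⌉, m = k log P, N = 2m + ⌈2 log n⌉.

Read a string of m bits as a concatenation of k elements of the list. Every pair of distinct states is separated by some element of the list. So a given pair survives a fraction at most (1 − 1/P)^k ≤ θ of these strings.

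Call u ∈ {0,1}^N *bad* for a pair if the pair survives Ext(u, y) for more than a fraction 2θ of the seeds y. Fewer than 2^(2m) strings are bad for a given pair, since otherwise the uniform distribution on them would violate the extractor property. There are fewer than n² pairs, so some u is bad for none.

Let t = ⌈2 log n / log(1/(2θ))⌉. For this u and independent uniform seeds, each pair survives

Ext(u, y_1) … Ext(u, y_t)

with probability at most (2θ)^t ≤ n^(−2). Hence this sequence is homing for some y_1, …, y_t. Let h be the concatenation of these sequences over all (u, y_1, …, y_t). Then h is homing.

Since N is polynomial in 1/θ, we have 2^d ≤ (2θ)^(−C) for an absolute constant C. The number of sequences concatenated is therefore

2^(N+dt) ≤ 2n² · 4^m · (n²/(2θ))^C = n^O(1) · (2p log n)^O(p log 2p).

Each has length at most tkℓ and is computable in polynomial time. QED.

The same rounds give the two comparisons made in the introduction. A random concatenation of O(p log n) elements of W is homing for a fixed machine with probability at least 1 − 1/n. For ℓ ≤ n this yields O(p² f n² log n) inputs, with a risk of error.

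To be homing for all machines at once, the sequence must handle at most n^(2np) patterns of successors and of equalities between responses. A union bound then asks for O(np² log n) elements of W and yields O(p³ f n³ log n) inputs. Theorem 3 removes the risk of error while only replacing log n by log(fn) in the first bound.

## 8 Conclusion

Given a state bound n and p characterizing sequences of length at most n, a strongly connected machine can be inferred without reset, deterministically and exactly, with O(p² f n² log(fn)) inputs. For f ≥ 2 and n ≥ 2p + 2, no deterministic procedure can improve this worst-case bound by more than a factor O(p log(fn)).

Two questions remain open here. The first is to close that gap. The second is whether deterministic inference is possible in time polynomial in all of n, f, ℓ and p: Theorem 3 achieves this for the length only, and Theorem 5 for small p only.
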